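# SHARP RISK CONSTANTS FOR COMPONENT SELECTION AND SMOOTHING IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

Lin and Zhang proved a rate of convergence for the COSSO in additive Sobolev models with a fixed design and Gaussian noise. We sharpen their theorem to a finite-sample risk bound that holds for every design and every number $d$ of variables, and whose two leading constants cannot be lowered. We then study the maximal risk over a fixed ball of the COSSO penalty, under the least favorable design and the best nonrandom tuning. If $d\to\infty$ and $d=o(n^{1/2})$, we find its exact asymptotic value and show that it exceeds the minimax risk, by between 30 and 37 percent for cubic splines. If $d/n^{1/2}\to\infty$ and $\log d=o(n)$, the COSSO is asymptotically minimax, constant included. When also $d\ge n$, this remains true with interactions of all orders. For a constant regression function we bound the risk by the sum of the one-component contributions, with equality for orthogonal designs. This follows from a Gaussian inequality for distances to symmetric convex sets.

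**1. Introduction.** Suppose that we observe $y_i=f_0(x_i)+\varepsilon_i$, $i=1,\dots,n$, where the points $x_i\in[0,1]^d$ are fixed and the errors are independent $N(0,\sigma^2)$. In smoothing spline ANOVA a function $f$ is split into a constant and components $P^\alpha f$, which are main effects or interactions. The COSSO of Lin and Zhang [11] is a minimizer $\hat f$ of

$$
Q(f)=\|y-f\|_n^2+\tau^2J(f),\qquad J(f)=\sum_{\alpha=1}^p\|P^\alpha f\|, \tag{1}
$$

where $\|\cdot\|_n$ is the empirical norm. Their Theorem 2 treats additive models with a fixed number of Sobolev components of order $\ell$. It bounds $\|\hat f-f_0\|_n$ in probability, separately for nonconstant and constant $f_0$, and gives the rate $n^{-\ell/(2\ell+1)}$ for a suitable $\tau$.

Later work lets $d$ grow. Meier, van de Geer and Bühlmann [12], Koltchinskii and Yuan [10] and Raskutti, Wainwright and Yu [14] obtained rates for sparse models by penalizing empirical norms as well. For the COSSO penalty, Suzuki [17] and Kloft and Blanchard [9] found the squared-error rate $d^{(2\ell-1)/(2\ell+1)}n^{-2\ell/(2\ell+1)}$ under random designs with incoherent or uncorrelated components. Yuan and Zhou [22] gave minimax rates over $\ell_q$ balls of component norms. Tan and Zhang [19] proved the rate $(\log d/n)^{1/2}$ for a doubly penalized estimator without a compatibility condition, and Ferrere, Gamboa and Loubes [6] treat unknown dependent designs. These results determine the risk up to constant factors.

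Exact constants are known in more structured problems. Examples are ellipsoids and sparse balls in the sequence model [5, 13], the univariate smoothing spline [4], and sparse linear regression with Gaussian covariates [7, 16].

In this paper we find constants for the COSSO with no condition on the design. For cubic splines ($\ell=2$) our finite-sample bound reads

$$
E\|\hat f-f_0\|_n^2\le\frac12\tau^2J(f_0)+\frac{3d}{16}\Big(\frac{\sigma^2}{n\tau}\Big)^{4/3}+(3d+1)\frac{\sigma^2}{n},
$$

and neither $1/2$ nor $3/16$ can be lowered. The constants also reveal a change of behavior that rates cannot detect. Over a fixed ball of $J$ and for the least favorable design, the COSSO is not asymptotically minimax when $d\to\infty$ and $d=o(n^{1/2})$. It is asymptotically minimax when $d/n^{1/2}\to\infty$ and $\log d=o(n)$.

The results are stated in Section 2. Section 3 gives two equivalent formulations of the COSSO and the Gaussian inequality. Section 4 constructs designs on which the finite-sample bound is asymptotically attained. Section 5 discusses what remains open, and the Appendix contains the proofs.

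## 2. The risk of the COSSO.

2.1. *The model.* Fix an integer $\ell\ge1$. Let $\bar S$ consist of the functions on $[0,1]$ in the Sobolev space of order $\ell$ that integrate to zero, with the norm used in [11],

$$
\|g\|^2=\sum_{\nu=1}^{\ell-1}\Big\{\int_0^1g^{(\nu)}\Big\}^2+\int_0^1\{g^{(\ell)}\}^2.
$$

Denote its reproducing kernel by $R$. The model space is $\mathcal F=\{1\}\oplus\bigoplus_{\alpha=1}^p\mathcal F^\alpha$, and $P^\alpha$ is the projection onto $\mathcal F^\alpha$. In the *additive model* $p=d$ and $\mathcal F^j$ is a copy of $\bar S$ in the variable $x^{(j)}$. An interaction of order $k$ is a tensor product of $k$ such copies. We write $R_\alpha$ for the kernel of $\mathcal F^\alpha$.

We identify a function with its vector of values at the design points when convenient, and put $\langle u,v\rangle_n=u^{\mathrm T}v/n$. The vector $\hat f$ is unique. Throughout, $f_0\in\mathcal F$, the parameter $\tau>0$ is nonrandom, and

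$$
\lambda=\tau^2/2,\qquad s=\sigma^2/n,\qquad \gamma=1/(2\ell),\qquad r(f_0)=E\|\hat f-f_0\|_n^2 .
$$

2.2. *Finite-sample bounds.* Let $\kappa=\gamma/\sin(\pi\gamma)$ and

$$
h(\lambda)=\max_{t\ge0}(\kappa st^\gamma-\lambda^2t)=(2\ell-1)(\gamma\kappa s)^{2\ell/(2\ell-1)}\lambda^{-2/(2\ell-1)}. \tag{2}
$$

THEOREM 1. *In the additive model, for all $n$, $d$ and $\lambda$, every design and every $f_0\in\mathcal F$,*

$$
r(f_0)\le\lambda J(f_0)+d\,h(\lambda)+\{(\ell+1)d+1\}s. \tag{3}
$$

For fixed $d$ and $f_0$ and nonrandom $\tau$, both parts of Theorem 2 of [11] follow by Markov's inequality. The second part, where $f_0$ is constant, can be made more precise. Define $\nu_\alpha$ so that $s+\nu_\alpha$ is the risk at a constant of the COSSO in the one-component model $\{1\}\oplus\mathcal F^\alpha$, with the same design and the same $\lambda$.

THEOREM 2. *For every design and $\lambda$, with or without interactions, the following hold.*

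(i) *If $f_0$ is constant, then $r(f_0)\le s+\sum_\alpha\nu_\alpha$. Equality holds if the component spaces, centered at the design, are orthogonal in $\langle\cdot,\cdot\rangle_n$.*

(ii) *For every $f_0\in\mathcal F$, $\;r(f_0)^{1/2}\le\{\lambda J(f_0)\}^{1/2}+(s+\sum_\alpha\nu_\alpha)^{1/2}$.*

In the additive model $\nu_j$ depends only on the $j$th marginal of the design. Thus a tensor product design maximizes the risk at a constant among all designs with the same size and marginals.

2.3. *Asymptotic constants.* Fix $\ell$, $\sigma$ and a radius $L>0$. Let $n\to\infty$, with $d$ depending on $n$. We compare

$$
\mathcal R_{\rm cosso}=\sup_{x_1,\dots,x_n}\ \inf_{\lambda>0}\ \sup_{J(f_0)\le L}r(f_0),\qquad
\mathcal R_{\rm opt}=\sup_{x_1,\dots,x_n}\ \inf_{\tilde f}\ \sup_{J(f_0)\le L}E\|\tilde f-f_0\|_n^2 ,
$$

where $\tilde f$ ranges over all estimators. Clearly $\mathcal R_{\rm opt}\le\mathcal R_{\rm cosso}$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ stays bounded away from zero and infinity.

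For $c>0$ put

$$
\rho(c)=d\min_{t>0}\Big\{\frac{L^2}{4d^2t}+cst^\gamma\Big\}=(2\ell+1)\,d\Big(\frac L{2d}\Big)^{2/(2\ell+1)}(\gamma cs)^{2\ell/(2\ell+1)} .
$$

The function $\lambda L+d\,h(\lambda)$ has minimum $\rho(\kappa)$, attained at

$$
\lambda_1=(2d/L)^{(2\ell-1)/(2\ell+1)}(\gamma\kappa s)^{2\ell/(2\ell+1)}.
$$

With $\omega=(n/d^2)^{1/(2\ell+1)}$ we have

$$
\lambda_1\asymp d\,h(\lambda_1)\asymp\rho(\kappa)\asymp sd\,\omega. \tag{4}
$$

Hence the last term of (3) is negligible at $\lambda_1$ exactly when $d=o(n^{1/2})$. Finally, let

$$
\kappa_-=\frac{2^{1+1/\ell}\ell^2}{\pi(\ell+1)(2\ell+1)},\qquad \kappa_+=\frac1\pi\Big(\frac{\ell}{\ell+1}+\frac{\ell}{4\ell^2-1}\Big).
$$

THEOREM 3. *Consider the additive model with $d=o(n^{1/2})$.*

(i) *Let $\lambda\asymp\lambda_1$. The supremum of $r(0)$ over designs is $(1+o(1))\,d\,h(\lambda)$. If $d\ge2$, the supremum of $r(f_0)$ over designs and over $J(f_0)\le L$ is at least $(1-o(1))\{\lambda L+(d-1)h(\lambda)\}$.*

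(ii) *$\mathcal R_{\rm cosso}\le(1+o(1))\rho(\kappa)$. If $d\to\infty$, then $\mathcal R_{\rm cosso}\sim\rho(\kappa)$.*

(iii) *$(1-o(1))\rho(\kappa_-)\le\mathcal R_{\rm opt}\le(1+o(1))\rho(\kappa_+)$, and $\kappa_+<\kappa$.*

Part (i) shows that the constants in the first two terms of (3) are best possible. For $\ell=2$, the quantities $\rho(\kappa)$, $\rho(\kappa_+)$ and $\rho(\kappa_-)$ are approximately $0.544$, $0.418$ and $0.399$ times $L^{2/5}d^{3/5}s^{4/5}$. So if $d\to\infty$ and $d=o(n^{1/2})$, the ratio $\mathcal R_{\rm cosso}/\mathcal R_{\rm opt}$ eventually lies between $1.30$ and $1.37$.

This loss disappears for larger $d$.

THEOREM 4. *Let $d\ge2n^{1/2}$. Suppose that the model is additive, or that $d\ge n$ and the model consists of all main effects and any set of interactions. Put $\Lambda=\log(d/n^{1/2})$ and $\lambda_2=s^{1/2}\{1+(\Lambda/2)^{1/2}\}$. With $\lambda=\lambda_2$, for every design and every $f_0\in\mathcal F$,*

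$$
r(f_0)^{1/2}\le\{\lambda_2J(f_0)\}^{1/2}+3\sigma n^{-1/4}. \tag{5}
$$

*If moreover $d/n^{1/2}\to\infty$ and $\log d=o(n)$, then*

$$
\mathcal R_{\rm cosso}\sim\mathcal R_{\rm opt}\sim L\sigma\Big\{\frac{\log(d/n^{1/2})}{2n}\Big\}^{1/2}. \tag{6}
$$

The choice $\lambda_2$ depends on neither $L$ nor the design.

2.4. *Connection to linear models.* The order of (6) is familiar from $\ell_1$ constrained linear regression; see Bellec [3]. Its constant is that of soft thresholding over a sparse $\ell_1$ ball in the sequence model of Donoho and Johnstone [5]. Our lower bound uses only linear functions on a two-level design. The content of Theorem 4 is that curvature, arbitrary dependence among the variables and, for $d\ge n$, interactions add nothing to this constant.

**3. Two equivalent formulations.** Let $\Pi=I-\mathbf 1\mathbf 1^{\mathrm T}/n$ and $K_\alpha=n^{-1}\Pi\{R_\alpha(x_i,x_{i'})\}\Pi$. For $\theta\in[0,\infty)^p$ write $|\theta|=\sum\theta_\alpha$ and

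$$
K_\theta=\sum_\alpha\theta_\alpha K_\alpha,\qquad A_\theta=(I+K_\theta)^{-1}\Pi,\qquad \Psi(\theta)=\langle y,A_\theta y\rangle_n+\lambda^2|\theta|.
$$

With $\phi(x)=x/(1+x)$ and $D(\theta)=\operatorname{tr}\phi(K_\theta)$, we have $\operatorname{tr}(I-A_\theta)=1+D(\theta)$. Define also

$$
C_\alpha=\{u\perp\mathbf 1:\langle u,K_\alpha u\rangle_n\le\lambda^2\},\qquad C=\bigcap_\alpha C_\alpha .
$$

The first part of the next lemma is a version of Lemma 2 of [11], and the second is standard convex duality.

LEMMA 1. (i) *$\min Q=\min\Psi$, and $\|y-A_\theta y-\hat f\|_n^2\le\Psi(\theta)-\min\Psi$ for every $\theta$.*

(ii) *A vector $u$ lies in $C$ if and only if $\langle u,f\rangle_n\le\lambda J(f)$ for all $f\in\mathcal F$. The residual $y-\hat f$ is the projection of $y$ onto $C$, and $\|\hat f\|_n^2=\|y\|_n^2-\min Q$.*

We use the first formulation together with Stein's identity to prove Theorem 1. The derivative needed there is closely related to the degrees-of-freedom formula of Vaiter et al. [20] for the group LASSO. The second formulation reduces Theorem 2 to the following inequality.

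LEMMA 2. *Let $Z$ be standard Gaussian in a Euclidean space. If $C_1,\dots,C_p$ are nonempty closed convex sets, symmetric about the origin, then*

$$
E\operatorname{dist}^2\Big(Z,\bigcap_\alpha C_\alpha\Big)\le\sum_\alpha E\operatorname{dist}^2(Z,C_\alpha).
$$

Royen's correlation inequality [15] is the same statement with $-\log\operatorname{pr}(Z\in\cdot)$ in place of the mean squared distance. Lemma 2 appears to be new. Like Royen, we interpolate between independent and dependent blocks. We then determine the sign of the derivative by a matrix inequality.

**4. A special case with a lattice design.** The first two terms of (3) come from different kinds of variables. Evenly spread, nearly orthogonal variables each contribute $h(\lambda)$ by fitting noise. A variable with two close levels can carry a signal that the COSSO removes almost entirely, which contributes $\lambda L$. We cross the two kinds.

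Fix an integer $q\ge0$, and let $q<d=o(n^{1/2})$. Put

$$
m=\lfloor n/2^q\rfloor,\qquad n'=2^qm,\qquad N=\lfloor\{m/(8d)\}^{1/2}\rfloor,\qquad z_j=1+(j-q-1)(2N+1).
$$

Index the first $n'$ points by $(\iota,i)\in\{0,1\}^q\times\{1,\dots,m\}$. For $a\le q$ let $x^{(a)}=\iota_a\xi_a$, where $\xi_a\in(0,1]$. For $j>q$ let $x^{(j)}$ be the fractional part of $iz_j/m$. Place the remaining $n-n'<2^q$ points at the origin.

The integers $kz_j$, with $0<|k|\le N$ and $j>q$, are distinct, because $kz_j\equiv k$ modulo $2N+1$. They are nonzero and at most $3dN^2<m/2$ in absolute value. Hence, on the first $n'$ points, the functions

$$
\sqrt2\cos(2\pi kx^{(j)}),\quad\sqrt2\sin(2\pi kx^{(j)}),\qquad 1\le k\le N,\ j>q, \tag{7}
$$

have mean zero and are orthonormal. Note that $\omega\to\infty$ and $\omega=o(N)$.

Let $\mu_a=\|R(\xi_a,\cdot)-R(0,\cdot)\|^2/4$. This is continuous in $\xi_a$ and vanishes at zero. It is at least $1/4$ at $\xi_a=1$, since the function $t-1/2$ has norm one. So $\mu_a$ can be given any value in $(0,1/4]$. Let $f_a$ be the positive multiple of $R(\xi_a,x^{(a)})-R(0,x^{(a)})$ with $J(f_a)=L$, shifted by a constant so that its two values on the design are $\pm L\mu_a^{1/2}$.

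LEMMA 3. *Fix $\delta\in(0,1)$, and suppose that $\mu_a\asymp\lambda_1$ for all $a\le q$. Put $h_\delta(\lambda)=h(\max\{\lambda,\delta\lambda_1\})$ for $\lambda\le\lambda_1/\delta$, and $h_\delta(\lambda)=0$ otherwise. In the additive model on this design, uniformly in $\lambda>0$:*

(i) *$r(0)\ge(1-o(1))(d-q)h_\delta(\lambda)$, and this remains true if some of the first $q$ variables are omitted from the model;*

(ii) *if $L\mu_a\le\lambda$, then $r(f_a)\ge(1-o(1))\{L^2\mu_a+(d-q)h_\delta(\lambda)\}$.*

**5. Discussion.** Three constants remain undetermined. For bounded $d$ we only locate $\mathcal R_{\rm cosso}$ between $\rho(\kappa_-)$ and $\rho(\kappa)$. For $d=o(n^{1/2})$ our two bounds on $\mathcal R_{\rm opt}$ differ, by about five percent when $\ell=2$. For $d\asymp n^{1/2}$ we know neither constant. A natural step toward the last case would be to decide whether $r(f_0)\le\lambda J(f_0)+s+\sum\nu_\alpha$ always holds.

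All our results concern Gaussian noise and the empirical norm, and the tuning uses $\sigma$ and, in Theorem 3, $L$. The minimaxity in Theorem 4 refers to the least favorable design. It does not assert that the COSSO is minimax on each design separately.

## APPENDIX

**Proofs.**

PROOF OF LEMMA 1. (i) Let $f_\theta$ minimize $\|y-f\|_n^2+\sum\theta_\alpha^{-1}\|P^\alpha f\|^2$, with $P^\alpha f=0$ when $\theta_\alpha=0$. Its residual $u$ satisfies $u\perp\mathbf 1$ and $P^\alpha f_\theta=\theta_\alpha n^{-1}\sum_iu_iR_\alpha(x_i,\cdot)$. Hence $u=A_\theta y$, and the minimum equals $\langle y,A_\theta y\rangle_n$.

Since $2\lambda\|g\|=\min_{t\ge0}(\|g\|^2/t+\lambda^2t)$, with $0/0=0$, we get $Q(f_\theta)\le\Psi(\theta)$ and $\min Q=\min\Psi$. Convexity of $J$ gives $Q(f)\ge Q(\hat f)+\|f-\hat f\|_n^2$. Take $f=f_\theta$.

(ii) By the reproducing property,

$$
\sup\{\langle\Pi u,g\rangle_n:g\in\mathcal F^\alpha,\ \|g\|\le1\}=\langle u,K_\alpha u\rangle_n^{1/2}. \tag{A.1}
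$$

This gives the description of $C$. For $u=y-\hat f$, optimality means that $\langle u,f-\hat f\rangle_n\le\lambda J(f)-\lambda J(\hat f)$ for all $f$. By homogeneity, $u\in C$ and $\langle u,\hat f\rangle_n=\lambda J(\hat f)$. Thus $\langle y-u,w-u\rangle_n\le0$ for all $w\in C$, so $u$ is the projection. Expanding $\|u+\hat f\|_n^2$ gives the last identity. □

The next lemma is based on the classical subadditivity of concave trace functions.

LEMMA A.1. *Let $\psi$ be concave and nondecreasing on $[0,\infty)$, with $0\le\psi(x)\le\min(x,1)$. In the additive model, for every design,*

$$
\operatorname{tr}\psi(K_\theta)\le\ell d+\kappa_\psi\sum_j\theta_j^\gamma,\qquad\kappa_\psi=\frac1\pi\int_0^\infty\psi(t^{-2\ell})\,dt .
$$

*For $\psi=\phi$ we have $\kappa_\psi=\kappa$.*

PROOF. The space $\bar S$ has an orthonormal basis consisting of the scaled Bernoulli polynomials $B_\nu/\nu!$, $1\le\nu\le\ell$, and the functions $\sqrt2(2\pi k)^{-\ell}\cos2\pi kt$ and $\sqrt2(2\pi k)^{-\ell}\sin2\pi kt$, $k\ge1$; see [21]. Hence $K_\theta=\sum vv^{\mathrm T}$, where $v=(\theta_j/n)^{1/2}\Pi g(x^{(j)})$ and the sum runs over $j$ and the basis functions $g$.

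If $V$ has finitely many of these vectors as columns, Jensen's inequality applied to each diagonal entry gives

$$
\operatorname{tr}\psi(VV^{\mathrm T})=\operatorname{tr}\psi(V^{\mathrm T}V)\le\sum_v\psi(v^{\mathrm T}v).
$$

By continuity the bound extends to the full sum. For each $j$ the polynomials contribute at most $\ell$. The two vectors of frequency $k$ have squared lengths adding to at most $2\theta_j(2\pi k)^{-2\ell}$, so they contribute at most $2\psi\{\theta_j(2\pi k)^{-2\ell}\}$. Bound the sum over $k$ by the integral over $(0,\infty)$. Finally, $\int_0^\infty(1+t^{2\ell})^{-1}dt=\pi\gamma/\sin(\pi\gamma)$. □

PROOF OF THEOREM 1. Fix $\eta>0$, and let $\theta=\theta(y)$ minimize $\Psi(\theta)+\eta\sum\theta_j^{-1}$ over $(0,\infty)^d$. Write $A=A_\theta$ and $u=Ay$, and let $G$ have columns $K_ju$. The criterion tends to infinity at the boundary and at infinity. Its Hessian is $(2/n)(G^{\mathrm T}AG+H)$, where $H=n\eta\operatorname{diag}(\theta_j^{-3})$ is positive definite. So $\theta(y)$ is unique, and it is smooth by the implicit function theorem.

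Compare $\theta(y)$ with a minimizer of $\Psi$ increased by $\eta^{1/2}/\lambda$ in each coordinate. Since $A_\theta$ decreases in $\theta$, we get $\Psi(\theta(y))\le\min\Psi+2d\lambda\eta^{1/2}$. By Lemma 1,

$$
\|y-u-\hat f\|_n^2\le2d\lambda\eta^{1/2}. \tag{A.2}
$$

The stationarity equations are

$$
\langle u,K_ju\rangle_n=\lambda^2-\eta\theta_j^{-2}. \tag{A.3}
$$

They imply $u\in C$ and $\theta_j\ge\eta^{1/2}/\lambda$. Since $\Pi(y-u)=K_\theta u$, it follows that

$$
\langle u,f_0\rangle_n\le\lambda J(f_0),\qquad\langle u,y-u\rangle_n\ge\lambda^2|\theta|-d\lambda\eta^{1/2}.
$$

Let $\dot u$ and $\dot\theta$ denote Jacobians with respect to $y$. Differentiating $u=A_\theta y$ and (A.3) gives $\dot u=A-AG\dot\theta$ and $G^{\mathrm T}\dot u=H\dot\theta$. Therefore

$$
\dot u=A-AG(G^{\mathrm T}AG+H)^{-1}G^{\mathrm T}A .
$$

The subtracted matrix has rank at most $d$ and lies between $0$ and $A\preceq I$. So $u$ is Lipschitz in $y$, and the divergence of $y-u$ is at most $1+D(\theta)+d$.

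Now $y-u-f_0=\varepsilon-u$, and

$$
\|\varepsilon-u\|_n^2=\langle\varepsilon,y-u-f_0\rangle_n+\langle u,f_0\rangle_n-\langle u,y-u\rangle_n .
$$

By Stein's identity, the first term on the right has mean $s$ times the expected divergence of $y-u$. Hence

$$
E\|y-u-f_0\|_n^2\le(d+1)s+\lambda J(f_0)+E\{sD(\theta)-\lambda^2|\theta|\}+d\lambda\eta^{1/2}.
$$

By Lemma A.1 and (2), the expression in braces is at most $s\ell d+d\,h(\lambda)$. Let $\eta\to0$ and use (A.2). □

PROOF OF LEMMA 2. By intersecting with large balls and using dominated convergence, we may assume that the sets are compact. Let $H_\alpha$ be the support function of $C_\alpha$. For a covariance matrix $\Sigma$ on $p$ copies of the space, put

$$
U(\Sigma)=E\sup_{\beta=(\beta_1,\dots,\beta_p)}\Big\{2\beta^{\mathrm T}g-\beta^{\mathrm T}\Sigma\beta-2\sum_\alpha H_\alpha(\beta_\alpha)\Big\},\qquad g\sim N(0,\Sigma).
$$

For a compact convex set with support function $H$, the squared distance from $z$ is $\sup_b\{2b^{\mathrm T}z-b^{\mathrm T}b-2H(b)\}$. So $U(I)$ is the right side of the claimed inequality. Let $\Sigma_1$ have every block equal to the identity. The support function of $\bigcap C_\alpha$ is the infimal convolution of the $H_\alpha$, so $U(\Sigma_1)$ is the left side.

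Put $\Sigma_t=(1-t)I+t\Sigma_1$, and represent $g$ as $\Sigma_t^{1/2}$ times a fixed standard Gaussian vector. The supremum is nonnegative and lower semicontinuous in $t$. By Fatou's lemma it suffices to prove $U(\Sigma_t)\le U(I)$ for $t<1$. Each $H_\alpha$ is Lipschitz, so convolution with a narrow Gaussian density approximates it uniformly. We may therefore assume that each $H_\alpha$ is even, convex and smooth.

*The derivative.* Fix $t\in(0,1)$ and write $\Sigma=\Sigma_t$. The maximizer $\beta(g)$ is smooth and odd in $g$. Its Jacobian is the bounded matrix $M=(\Sigma+B)^{-1}$, where $B$ is block diagonal with blocks $B_\alpha=\nabla^2H_\alpha(\beta_\alpha)\succeq0$. The supremum has gradient $2\beta$ and Hessian $2M$ in $g$, and derivative $-\beta\beta^{\mathrm T}$ in $\Sigma$. Gaussian integration by parts gives

$$
t\frac{d}{dt}U(\Sigma_t)=\operatorname{tr}\{(\Sigma-I)(EM-E\beta\beta^{\mathrm T})\}.
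$$

Since $E\beta=0$, the Gaussian covariance identity [8] gives $E\beta\beta^{\mathrm T}=\int_0^1E(M\Sigma M')\,d\varrho$. Here primes denote evaluation at a copy $g'$ of $g$, jointly Gaussian with $g$, with cross-covariance $\varrho\Sigma$. The pair $(g,g')$ is exchangeable. Using $I-\Sigma M'=B'M'$ and symmetrizing, we obtain

$$
2t\frac{d}{dt}U(\Sigma_t)=\int_0^1E\big[\operatorname{tr}\{M\Sigma M'(2I+B+B')\}-\operatorname{tr}(M+M')\big]\,d\varrho . \tag{A.4}
$$

*Its sign.* We show that each diagonal block contributes a nonpositive amount to the bracket. Fix $\alpha$, and put $m=M_{\alpha\alpha}$. Since $\Sigma_{\alpha\alpha}=I$, the Schur complement formula gives $m^{-1}=W+B_\alpha$ with $W\preceq I$. Let $a$ be the $\alpha$th block column of $\Sigma^{1/2}M$. Then

$$
a^{\mathrm T}a=(M-MBM)_{\alpha\alpha}\preceq m-mB_\alpha m=mWm .
$$

Thus $a^{\mathrm T}a\preceq m$, and $b=am^{-1}$ satisfies $b^{\mathrm T}b\preceq W$. The same holds with primes. Put $V=2I-W-W'\succeq0$, so that $2I+B_\alpha+B'_\alpha=m^{-1}+m'^{-1}+V$. The block contributes to the first trace in (A.4) the amount

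$$
\operatorname{tr}\{a^{\mathrm T}a'(m^{-1}+m'^{-1}+V)\}=\operatorname{tr}\{b^{\mathrm T}b'(m+m')\}+\operatorname{tr}(a^{\mathrm T}a'V).
$$

For $P\succeq0$ we have $2\operatorname{tr}(X^{\mathrm T}YP)\le\operatorname{tr}\{(X^{\mathrm T}X+Y^{\mathrm T}Y)P\}$. Hence this amount is at most

$$
\tfrac12\operatorname{tr}\{(W+W')(m+m')\}+\tfrac12\operatorname{tr}\{(m+m')V\}=\operatorname{tr}(m+m').
$$

So (A.4) is nonpositive, and $U(\Sigma_t)\le U(I)$. □

PROOF OF THEOREM 2. Let $w$ be the projection of $\varepsilon$ onto $C$, and let $\operatorname{dist}_n$ denote distance in $\|\cdot\|_n$. By Lemma 1, the risk at any constant is

$$
r(0)=E\|\varepsilon-w\|_n^2=s+E\operatorname{dist}_n^2(\Pi\varepsilon,C).
$$

Likewise $\nu_\alpha=E\operatorname{dist}_n^2(\Pi\varepsilon,C_\alpha)$. Lemma 2, applied in $\mathbf 1^\perp$, gives the inequality in (i). The set $C_\alpha$ constrains only the projection onto the range of $K_\alpha$. If these ranges are orthogonal, the squared distances add and equality holds.

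For (ii) let $u=y-\hat f$ and $e=\hat f-f_0=\varepsilon-u$. Since $\langle\hat f,w-u\rangle_n\le0$,

$$
\|e\|_n^2=\langle e,\varepsilon-w\rangle_n+\langle e,w-u\rangle_n\le\langle e,\varepsilon-w\rangle_n+\lambda J(f_0)-\langle f_0,w\rangle_n .
$$

By symmetry $Ew=0$. Thus $r(f_0)\le\{r(f_0)r(0)\}^{1/2}+\lambda J(f_0)$, which together with (i) implies (ii). □

PROOF OF LEMMA 3. (i) By Lemma 1, for every nonrandom $\theta$,

$$
r(0)\ge E\{\|\varepsilon\|_n^2-\Psi(\theta)\}\ge sD(\theta)-\lambda^2|\theta|. \tag{A.5}
$$

Let $\lambda\in[\delta\lambda_1,\lambda_1/\delta]$, and let $t=(\gamma\kappa s/\lambda^2)^{1/(1-\gamma)}$ be the maximizer in (2). Then $t^\gamma\asymp\omega$ uniformly, and $h(\lambda)=(1-\gamma)\kappa st^\gamma$. Take $\theta_j=t$ for $j>q$ and $\theta_j=0$ otherwise.

Let $U$ have as columns the vectors (7) on the first $n'$ points, extended by zeros and scaled to unit Euclidean length. The expansion of $K_\theta$ in Lemma A.1 shows that $U^{\mathrm T}K_\theta U$ dominates the diagonal matrix with entries $(n'/n)t(2\pi k)^{-2\ell}$. By eigenvalue interlacing,

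$$
D(\theta)\ge2(d-q)\sum_{k=1}^N\phi\{(n'/n)t(2\pi k)^{-2\ell}\}=(1-o(1))(d-q)\kappa t^\gamma ,
$$

because $t^\gamma\to\infty$ and $t^\gamma=o(N)$. Substituting in (A.5) proves the claim in this range. For smaller $\lambda$ use the $\theta$ belonging to $\delta\lambda_1$. For larger $\lambda$ there is nothing to prove. The first $q$ variables were not used.

(ii) On the design $f_a=be$, where $b=L\mu_a^{1/2}$ and $e$ has entries $\pm1$. Write $e=w+v$, with $w$ supported on the first $n'$ points and $v$ on the rest. Then $\|v\|_n^2=O(1/n)$ and $\|w\|_n^2+\|v\|_n^2=1$.

Let $T$ map a data vector to its COSSO fit in the model without variable $a$. By Lemma 1, both $T$ and $I-T$ are nonexpansive and vanish at zero. The vector $w$ is orthogonal to every function in that model, so adding a multiple of $w$ to the data does not change $T$.

The smallest norm of a component in variable $a$ with values $ce$ plus a constant is $|c|\mu_a^{-1/2}$. Let $\hat c$ be the fitted value of $c$, and put $\Delta=b-\hat c$. Then $\hat f=\hat ce+T(\varepsilon+\Delta v)$. Hence $\hat f-f_a$ differs from $T(\varepsilon)-\Delta w$ by a vector of norm at most $|\Delta|\|v\|_n$. Since $w\perp T(\varepsilon)$,

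$$
\|\hat f-f_a\|_n^2\ge(1-o(1))\{\Delta^2+\|T(\varepsilon)\|_n^2\}, \tag{A.6}
$$

where the $o(1)$ is nonrandom and does not depend on $\lambda$.

If $\hat c>0$, stationarity in $c$ gives $\langle y-\hat f,e\rangle_n=\lambda\mu_a^{-1/2}\ge b$. Since $y-\hat f=\Delta w+(I-T)(\varepsilon+\Delta v)$, we then have

$$
b\le(b-\hat c)\|w\|_n^2+\langle\varepsilon,w\rangle_n+\|\varepsilon\|_n\|v\|_n+(b+\hat c)\|v\|_n^2 .
$$

Thus, for large $n$ and whatever the sign of $\hat c$,

$$
\hat c\,(1-2\|v\|_n^2)\le|\langle\varepsilon,w\rangle_n|+\|\varepsilon\|_n\|v\|_n .
$$

It follows that $E\Delta\ge b-O(n^{-1/2})$. By (4), $nb^2\to\infty$, so $E\Delta^2\ge(1-o(1))b^2$. Take expectations in (A.6) and apply (i) to $T(\varepsilon)$. □

PROOF OF THEOREM 3. The upper bounds in (i) and (ii) follow from (3) and (4). Since $\lambda_1\to0$, the values of $\mu_a$ used below are available for large $n$.

(i) Apply Lemma 3 with a sufficiently small $\delta$, first with $q=0$, and then with $q=1$ and $\mu_1=\lambda/L$.

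(ii) Fix $\delta\in(0,1)$. Take $L\mu_a=\delta(1+\delta)^{a-1}\lambda_1$, with $q$ fixed and so large that $L\mu_q\ge\lambda_1/\delta$. This design does not depend on $\lambda$, and $d-q\sim d$.

For $\lambda\in[\delta\lambda_1,\lambda_1/\delta]$ some $a$ satisfies $\lambda/(1+\delta)\le L\mu_a\le\lambda$. By Lemma 3 the maximal risk is then at least $(1-o(1))\rho(\kappa)/(1+\delta)$. For larger $\lambda$, the index $a$ belonging to $\lambda_1/\delta$ gives at least $(1-o(1))\lambda_1L/(2\delta)$. For smaller $\lambda$, the function $f_0=0$ gives at least $(1-o(1))\delta^{-2/(2\ell-1)}d\,h(\lambda_1)$. By (4), the last two bounds exceed $\rho(\kappa)$ when $\delta$ is small. Let $n\to\infty$ and then $\delta\to0$.

(iii) *Lower bound.* We use Pinsker's theorem [13] in the following form. Suppose that coefficients $\vartheta_i$ are observed with independent $N(0,s)$ errors, and that $\sum_k(2\pi k)^{2\ell}(\vartheta_{2k-1}^2+\vartheta_{2k}^2)\le b^2$. As $s/b^2\to0$, the minimax squared-error risk is asymptotic to

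$$
\{(2\ell+1)b^2\}^{1/(2\ell+1)}\Big\{\frac{\ell s}{\pi(\ell+1)}\Big\}^{2\ell/(2\ell+1)} .
$$

For $b=L/d$ this equals $\rho(\kappa_-)/d$. Restricting to frequencies $k\le N$ lowers the minimax risk by at most $b^2(2\pi N)^{-2\ell}$. This is negligible because $\omega=o(N)$.

Take the design of Section 4 with $q=0$. Let each component of $f_0$ be a combination of the functions (7), of norm at most $L/d$. By orthonormality we obtain $d$ independent copies of the truncated problem. Their minimax risks add, as one sees from the product of least favorable priors. This proves the lower bound.

*Upper bound.* Consider Pinsker's filter $\chi(x)=\{1-1/(2x^{1/2})\}_+$, with $\chi(0)=0$, and the linear estimator $\{I-\Pi+\chi(K_\theta)\}y$. By (A.1) and the Cauchy–Schwarz inequality, for every $u$,

$$
\langle u,\Pi f_0\rangle_n^2\le\langle u,K_\theta u\rangle_n\sum_j\|P^jf_0\|^2/\theta_j .
$$

Since $x\{1-\chi(x)\}^2\le1/4$, the squared bias is at most $\sum_j\|P^jf_0\|^2/(4\theta_j)$.

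Let $\psi(x)=x/4$ for $x\le1$ and $\psi(x)=\chi^2(x)$ for $x\ge1$. This function satisfies the conditions of Lemma A.1 and dominates $\chi^2$. Integration gives $\kappa_\psi=\kappa_+$. Also $\psi<\phi$ on $(0,\infty)$. This is clear for $x\le1$, and for $v=x^{-1/2}\le1$ it follows from $(1-v/2)^2(1+v^2)<e^{v^2-v}\le1$. Hence $\kappa_+<\kappa$. The risk of the linear estimator is at most

$$
\sum_j\Big\{\frac{\|P^jf_0\|^2}{4\theta_j}+\kappa_+s\theta_j^\gamma\Big\}+(\ell d+1)s. \tag{A.7}
$$

Fix $\delta\in(0,1)$. Consider all vectors $(L_1,\dots,L_d)$ of positive integer multiples of $\delta L/d$ with sum at most $(1+\delta)L$. There are at most $2^{d(1+1/\delta)}$ of them. For each one, choose $\theta_j$ to minimize $L_j^2/(4\theta_j)+\kappa_+s\theta_j^\gamma$. If $J(f_0)\le L$, one of these vectors satisfies $\|P^jf_0\|\le L_j$ for all $j$. For that vector, concavity of $x^{2/(2\ell+1)}$ bounds (A.7) by $(1+\delta)\rho(\kappa_+)+O(sd)$.

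Finally we use the aggregation theorem of Bellec [2]. Given $M\ge2$ linear estimators whose matrices have operator norm at most one, and Gaussian noise of known variance, there is an estimator whose risk exceeds the smallest of their risks by at most an absolute constant times $s\log M$. Here this excess is $O(sd)=o\{\rho(\kappa_+)\}$. All bounds are uniform in the design. Let $n\to\infty$ and then $\delta\to0$. □

LEMMA A.2. *If $\mathcal F^\alpha$ has order $k\ge1$, then for every design $\operatorname{tr}K_\alpha\le1$, and the largest eigenvalue of $K_\alpha$ is at most $3^{1-k}/4$.*

PROOF. Repeated use of Poincaré's inequality $\int\varphi^2\le(\int\varphi)^2+\int\varphi'^2$ gives $\int g'^2\le\|g\|^2$ for $g\in\bar S$. Hence $\|R(t,\cdot)-R(t',\cdot)\|\le1$. The representation $g(t)=\int_0^1(v-1\{v>t\})g'(v)\,dv$ gives $R(t,t)\le1/3$, and therefore $|R|\le1/3$. In particular $\operatorname{tr}K_\alpha\le3^{-k}$.

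With products over the $k$ variables of the component,

$$
\|R_\alpha(x,\cdot)-R_\alpha(z,\cdot)\|^2=\prod_jR(x^{(j)},x^{(j)})+\prod_jR(z^{(j)},z^{(j)})-2\prod_jR(x^{(j)},z^{(j)}).
$$

If no $R(x^{(j)},z^{(j)})$ is negative, this is at most $2\cdot3^{-k}$. Otherwise fix a $j$ for which it is negative, and bound the other factors by $1/3$ in absolute value. This gives at most $3^{1-k}\|R(x^{(j)},\cdot)-R(z^{(j)},\cdot)\|^2$. In both cases the expression is at most $3^{1-k}$.

So a function of norm one in $\mathcal F^\alpha$ takes its values in an interval of length $3^{(1-k)/2}$, and its empirical variance is at most $3^{1-k}/4$. By (A.1), the largest eigenvalue of $K_\alpha$ is the supremum of these variances. □

PROOF OF THEOREM 4. *Upper bound.* Let $q_\alpha=\operatorname{pr}(\Pi\varepsilon\notin C_\alpha)$ for $\lambda=\lambda_2$. For a standard Gaussian $Z$, this is the probability that $(Z^{\mathrm T}K_\alpha Z)^{1/2}>1+(\Lambda/2)^{1/2}$. By Lemma A.2 and Gaussian concentration, a component of order $k$ satisfies

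$$
q_\alpha\le\exp(-3^{k-1}\Lambda)\le1/2 .
$$

In the additive model $\sum q_\alpha\le n^{1/2}$. If $d\ge n$, then $e^{-\Lambda}\le d^{-1/2}$. Since $3^{k-1}-1\ge2(k-1)$, any set of interactions then gives

$$
\sum_\alpha q_\alpha\le\sum_{k\ge1}\frac{d^k}{k!}\,e^{-\Lambda}d^{-(k-1)}\le2n^{1/2}.
$$

Talagrand's inequality [18] states that the squared quadratic Wasserstein distance from a law to the standard Gaussian law is at most twice its relative entropy with respect to that Gaussian. Apply it, after rescaling, to the law of $\Pi\varepsilon$ conditioned on $C_\alpha$. This gives $\nu_\alpha\le-2s\log(1-q_\alpha)\le4sq_\alpha$. Hence $s+\sum\nu_\alpha\le9sn^{1/2}$, and Theorem 2 gives (5). When $\Lambda\to\infty$, the upper bound in (6) follows.

*Lower bound.* We use the independent-blocks prior familiar from sparse estimation; compare [7, 16]. Fix $\delta\in(0,1/2)$, and put

$$
a_0=\{2(1-\delta)s\Lambda\}^{1/2},\qquad k=\lceil L/(2a_0)\rceil,\qquad a=L/(2k).
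$$

The assumptions give $a\le a_0$, $a\sim a_0$, $k=o(n^{1/2})$ and $k\log d=o(n)$.

By [1], if $n\ge c_\delta k\log d$ for a suitable constant $c_\delta$, there is an $n\times d$ matrix $V$ with entries $\pm1$ such that

$$
\big|\,\|V\beta\|_n^2-\beta^{\mathrm T}\beta\,\big|\le\delta\beta^{\mathrm T}\beta
$$

for all $\beta$ with at most $2k$ nonzero entries. Take $x_i^{(j)}=(1+V_{ij})/2$ and $f_0(x)=\sum_j\beta_j(2x^{(j)}-1)$. Then $f_0=V\beta$ on the design, and $J(f_0)=2\sum|\beta_j|$.

For large $n$ there are $k$ disjoint blocks of $B=\lceil e^\Lambda\rceil$ variables. Choose one index uniformly from each block, independently. Set $\beta_j=a$ at the chosen indices and $\beta_j=0$ elsewhere, so that $J(f_0)=L$. Let $\beta'$ be a draw from the posterior, independent of $\beta$ given $y$. By polarization, the Bayes risk satisfies

$$
E\|V\beta\|_n^2-E\langle V\beta,V\beta'\rangle_n\ge(1-2\delta)ka^2-E\beta^{\mathrm T}\beta'. \tag{A.8}
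$$

Fix a block, and let $I$ and $I'$ be the indices selected in it by $\beta$ and $\beta'$. Condition on the other blocks of $\beta$. Then $I$ is still uniform, and $I'$ is a randomized function of $aV_I+\varepsilon$, where $V_j$ is the $j$th column of $V$.

Let $P_j$ be the law of $aV_j+\varepsilon$ and $P_0$ that of $\varepsilon$. Under $P_j$, $\log(dP_j/dP_0)$ is $N(v/2,v)$ with $v=a^2/s\le2(1-\delta)\Lambda$. Splitting according to whether it exceeds $(1-\delta/2)\Lambda$, and using Chebyshev's inequality, we get

$$
\frac1B\sum_jP_j(I'=j)\le\frac{e^{(1-\delta/2)\Lambda}}B\sum_jP_0(I'=j)+\frac8{\delta^2\Lambda}\le e^{-\delta\Lambda/2}+\frac8{\delta^2\Lambda}.
$$

Thus $\operatorname{pr}(I'=I)\to0$ uniformly over blocks, and $E\beta^{\mathrm T}\beta'=o(ka^2)$. Finally,

$$
ka^2=La/2\sim(1-\delta)^{1/2}L(s\Lambda/2)^{1/2}.
$$

Substitute in (A.8), and let $n\to\infty$ and then $\delta\to0$. Only main effects were used, so the bound holds for all the models in the theorem. □
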